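\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ecom}{\mathcal{E}_{\mathrm{com}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Worst-Case Type I Error of Canonical Sequential Boundaries\\ for Win Statistics under Continued Follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential Win Ratio and Net Benefit statistics have the canonical joint distribution when a patient's data are frozen on entering an analysis. In most cardiovascular trials follow-up continues, and a win can later become a loss. We study how large the Type I error of standard boundaries can then be. The results are large-sample, assume identical arms and independent entry and dropout, and concern one-sided boundaries of nominal level $\alpha$ computed from the information for the log Win Ratio. The worst case is taken over outcome distributions, dropout, boundaries and schedules with any number of looks. For one continuous time-to-event outcome, the level is always kept if and only if the distribution function of the entry time is log-concave. Log-concavity still suffices with arbitrary lower tiers that are consulted only at a fixed horizon. For the usual Win Ratio with $Q\ge2$ continuous time-to-event tiers and log-concave accrual, the worst case is $\min\{1,Q\alpha\log(1/\alpha)\}$ up to absolute constants. With simultaneous entry and no dropout it is asymptotic to $4(Q-1)\alpha\log(1/\alpha)$ as $\alpha\to0$. For two tiers it is then at least, and within $O(\alpha)$ of, the probability that a chi variable with three degrees of freedom exceeds the normal critical value. That probability is $27.9\%$ at $\alpha=2.5\%$.

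\medskip\noindent\textit{Key words:} Sequential Design; Win Ratio; Net Benefit; Staggered Entry; Log-Concavity; Gaussian Comparison.
\end{abstract}

\section{Introduction}

A hierarchical composite endpoint orders several outcomes by clinical importance, for example death before hospitalization. Each treated patient is compared with each control patient over the follow-up they share, and the most important outcome that separates them decides the pair (Finkelstein and Schoenfeld, 1999). The Net Benefit (NB; Buyse, 2010) is the difference between the proportions of wins and losses. The Win Ratio (WR; Pocock et al., 2012) is their ratio.

Standard stopping boundaries assume that the interim statistics have the canonical joint distribution (Lan and DeMets, 1983; Jennison and Turnbull, 2000). Zhang and Wu (2024) established this distribution for NB and WR in a design that censors each cohort at its own interim analysis. They observed that continuing follow-up would be more practical, but that the result of a pair could then change between looks and the design might lose its justification. Bergemann and Hanson (2026) treated patients with completed follow-up. Their simulations with partial follow-up showed no inflation, and they asked whether the theory extends to that case.

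The canonical distribution itself does not extend. With one time-to-event outcome NB is the statistic of Gehan (1965), which lacks independent increments under staggered entry (Slud and Wei, 1982). Existing remedies change the procedure. Schoenfeld et al.\ (2022) and Mao and Kim (2026) compute boundaries from an estimated covariance across looks, and Tsiatis and Davidian (2025) transform the statistics. Related difficulties for weighted log-rank statistics and estimating equations were studied by Brummel and Gillen (2014) and Shoben and Emerson (2014). To our knowledge, these works leave open when the standard boundaries keep their level for win statistics, and by how much they can exceed it.

We answer both questions by separating two causes of error, the shape of accrual and the reversal of wins. Section~\ref{sec:setting} gives the model, which has identical arms, continuous event times and independent entry and dropout. Section~\ref{sec:norev} treats one time-to-event outcome, possibly followed by lower tiers at a fixed horizon. It shows that log-concave accrual is exactly the condition for one-sided boundaries to be asymptotically valid. Section~\ref{sec:rev} treats $Q\ge2$ time-to-event tiers. There, no accrual pattern guarantees the level, and under log-concave accrual the worst case has order $\min\{1,Q\alpha\log(1/\alpha)\}$, however many looks are taken. We find the leading constant for simultaneous entry without dropout, and give a correction that can be fixed in the protocol when accrual is log-concave and the higher-tier events are not too frequent. Section~\ref{sec:num} gives numerical values and Section~\ref{sec:end} concludes. Proofs are in the Appendix.

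\section{Win Statistics under Continued Follow-up}\label{sec:setting}

\subsection{Basic Setting}

Patient $i$ has an entry time $E_i\ge0$, a dropout time $D_i\in(0,\infty]$, and event times $T_{i1},\dots,T_{iQ}\in(0,\infty]$ in decreasing order of priority. Dropout and event times are measured from entry. A planned maximum follow-up can be included in $D_i$.

\begin{assumption}[Null Hypothesis]\label{as:1}
Patients are independent and have the same distribution in both arms.
\end{assumption}
\begin{assumption}[Independent Censoring and Continuity]\label{as:2}
The entry time, the dropout time and the vector of outcomes are mutually independent. No $T_{iq}$ has an atom at a finite time.
\end{assumption}

Both assumptions hold throughout. The dependence between tiers is arbitrary, so a terminal event may preclude the others. Let $A$ be the distribution function of $E_i$. At calendar time $t$ the potential follow-up is $Y_i(t)=(t-E_i)\wedge D_i$, and
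\[
G_t(u):=\Pr\{Y_i(t)\ge u\}=A(t-u)\Pr(D_i\ge u),\qquad u>0 .
\]
We speak of \emph{common follow-up} when $E_i=0$ and $D_i=\infty$.

To compare patients $i$ and $j$ over a horizon $u$, find the first tier $q$ with $T_{iq}\wedge T_{jq}\le u$ and put $h_u(i,j)=\sign(T_{iq}-T_{jq})$. If there is no such tier, put $h_u(i,j)=0$. At calendar time $t$ the pair contributes
\[
H_t(i,j)=h_{Y_i(t)\wedge Y_j(t)}(i,j).
\]
Let $S_q(u)=\Pr(T_{i1}\wedge\dots\wedge T_{iq}>u)$. Then $S=S_Q$ and $F=1-S$ describe the first event time $T_i^*=\min_qT_{iq}$.

\subsection{Asymptotic Distribution and Information}

For independent patients $1,2,3$, define
\[
P(u)=\E|h_u(1,2)|,\qquad \rho(u,v)=\E\{h_u(1,2)h_v(1,3)\},\qquad V(u)=\rho(u,u),
\]
and their calendar-time versions
\begin{equation}\label{eq:Sigma}
\begin{aligned}
p_t&=\E|H_t(1,2)|=\int G_t^2\,dP,\\
\Sigma_{st}&=\E\{H_s(1,2)H_t(1,3)\}=\E\,\rho\{Y_1(s)\wedge Y_2(s),\,Y_1(t)\wedge Y_3(t)\}.
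\end{aligned}
\end{equation}
Fix looks $t_1<\dots<t_K$ with $p_{t_1}>0$, and let the planned arm sizes $m,n$ grow in fixed proportion. Let $\Delta U_t$ be the average of $H_t$ over the $mn$ between-arm pairs. By the limit theorem for two-sample U-statistics (van der Vaart, 1998, Theorem 12.6), the variables $\{mn/(m+n)\}^{1/2}\Delta U_{t_k}$ are asymptotically centered normal with covariance $\Sigma$; see also Mao and Kim (2026). The log WR equals $2\Delta U_t/p_t+o_P(n^{-1/2})$.

Consistently standardized NB and log WR statistics therefore have the same limit $(Z_1,\dots,Z_K)$. Its correlations, and the information for the log WR up to a constant factor, are
\[
R_{st}=\frac{\Sigma_{st}}{\sqrt{\Sigma_{ss}\Sigma_{tt}}},\qquad I_t=\frac{p_t^2}{\Sigma_{tt}} .
\]
We use $I_t$ for both statistics, because the inverse variance of NB can fall as follow-up lengthens. For $s<t$ the canonical correlation is $\sqrt{I_s/I_t}$, and
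\begin{equation}\label{eq:ratio}
R_{st}=\frac{\Sigma_{st}\,p_t}{\Sigma_{tt}\,p_s}\sqrt{I_s/I_t}.
\end{equation}

The function $\rho$ has a simple interpretation. Rank three patients at horizon $u$, breaking ties among event-free patients at random. Let $\mathcal F_{uv}$ be the event that at least one of them has had an event by $u$, and that the best patient at horizon $u$ loses to the worst one at horizon $v$. Put
\[
L(u)=2\sum_{q<Q}\{1-S_q(u)^3\},\qquad \widetilde L(u)=\frac{6\sum_{q<Q}\{1-S_q(u)\}}{1+S(u)+S(u)^2}.
\]

\begin{lemma}[Covariance between Two Horizons]\label{lem:triple}
We have $P=1-S^2$ and $V=(1-S^3)/3$. For $0<u\le v$,
\begin{align}
\rho(u,v)&=V(u)-\tfrac23\Pr(\mathcal F_{uv}),\label{eq:triple}\\
\rho(u,v)&\ge V(u)\bigl[1-\min\{L(v)-L(u),\ \widetilde L(v)\}\bigr].\label{eq:lower}
\end{align}
\end{lemma}

\begin{remark}
Identity \eqref{eq:triple} adapts the three-observation representation of Spearman's coefficient (Kruskal, 1958). Inequality \eqref{eq:lower} is in the spirit of Daniels (1950), but uses the tier structure to obtain a bound that is additive over time.
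\end{remark}

\subsection{Worst-Case Type I Error}

Suppose $I_{t_1}<\dots<I_{t_K}$, as standard software requires. A boundary $(c_1,\dots,c_K)$ has \emph{Type I error} $\Pr(Z_k\ge c_k\text{ for some }k)$. Its \emph{nominal level} is the same probability computed with the canonical correlations. Estimated boundaries that converge in probability are covered by Slutsky's theorem.

Let $\Err_A(Q,\alpha)$ be the supremum of the Type I error for a given accrual distribution $A$. The supremum runs over outcome and dropout distributions, all $K$, all schedules with increasing information, and all boundaries of nominal level at most $\alpha$. Let $\Ecom(Q,\alpha)$ be the corresponding supremum under common follow-up.

We take $0<\alpha\le1/2$. The standard normal density, distribution function and tail are $\phi,\Phi,\bar\Phi$, and $\bar\Phi(z_\alpha)=\alpha$. The letter $C$ denotes absolute constants that may change from line to line.

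\section{Sequential Design when Wins Cannot Be Reversed}\label{sec:norev}

We call accrual \emph{log-concave} if $\log A$ is concave on $\{A>0\}$. This covers simultaneous entry, uniform and power-law recruitment, and every log-concave or nonincreasing entry density. It excludes a pause followed by a restart, and an upward jump in the rate after recruitment has begun.

Besides the case $Q=1$, this section covers mixed-type hierarchies in which the lower tiers wait for a horizon $\tau\in(0,\infty]$. Let $\mathcal X_i$ be any outcome data available at $\tau$. Let $\psi$ be any antisymmetric comparison with values in $\{-1,0,1\}$; it may involve several tiers, counts and clinical margins. The \emph{deferred rule} is
\begin{equation}\label{eq:deferred}
h_u(i,j)=\sign(T_{i1}-T_{j1})\ind\{T_{i1}\wedge T_{j1}\le u\wedge\tau\}+\psi(\mathcal X_i,\mathcal X_j)\ind\{u\ge\tau,\ T_{i1}\wedge T_{j1}>\tau\}.
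\end{equation}
It uses partial follow-up on the top tier, and gives the full hierarchical comparison at $\tau$ for pairs followed that long. The choice $\tau=\infty$ gives $Q=1$. Formulas \eqref{eq:Sigma} and \eqref{eq:ratio} apply unchanged.

\begin{theorem}[Validity and Log-Concave Accrual]\label{thm:1}\leavevmode
\begin{enumerate}
\item Let accrual be log-concave. For every deferred rule and all $s<t$ with $p_s>0$,
\[
R_{st}\ge\sqrt{I_s/I_t}.
\]
Hence information is nondecreasing, and the Type I error of every boundary is at most its nominal level.
\item Let accrual not be log-concave. There are an outcome distribution with $Q=1$ and two looks with increasing information at which every finite boundary has Type I error above its nominal level. Thus $\Err_A(1,\alpha)=\alpha$ if and only if accrual is log-concave.
\item For $Q=1$ the Type I error is at most $1-\prod_k\Phi(c_k)$. As accrual and outcomes vary, this value can be approached while the information fractions tend to any prescribed $0<\iota_1<\dots<\iota_K=1$. In particular, $\sup_A\Err_A(1,\alpha)=1$.
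\end{enumerate}
\end{theorem}

\begin{remark}
Part 1 justifies standard boundaries for Gehan's statistic under uniform accrual, although its increments are dependent. The justification is for the information scale $I_t$.
\end{remark}

\section{Sequential Design when Wins Can Be Reversed}\label{sec:rev}

We return to the usual comparison of Section~\ref{sec:setting}, with $Q\ge2$. Let $\chi_3$ be the length of a standard normal vector in three dimensions, so that
\[
\Pr(\chi_3\ge c)=2\bar\Phi(c)+2c\phi(c),\qquad c\ge0 .
\]

\subsection{The Size of the Worst Case}

\begin{theorem}[Worst Case under Staggered Entry]\label{thm:2}
Let $Q\ge2$.
\begin{enumerate}
\item For every accrual distribution, $\Err_A(Q,\alpha)\ge1-\Pr(\chi_3<z_\alpha)^{\lfloor Q/2\rfloor}$.
\item There is an absolute constant $C$ such that, for every log-concave accrual distribution,
\[
C^{-1}\min\{1,\,Q\alpha\log(1/\alpha)\}\ \le\ \Err_A(Q,\alpha)\ \le\ C\min\{1,\,Q\alpha\log(1/\alpha)\}.
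\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharp Constants under Common Follow-up]\label{thm:3}
Assume common follow-up.
\begin{enumerate}
\item For fixed $Q\ge2$, $\Ecom(Q,\alpha)=\{4(Q-1)+o(1)\}\,\alpha\log(1/\alpha)$ as $\alpha\to0$.
\item For $Q=2$,
\[
\Pr(\chi_3\ge z_\alpha)\le\Ecom(2,\alpha)\le\Pr(\chi_3\ge z_\alpha)+C\alpha .
\]
If the supremum is restricted by $\Pr(T_{i1}\le t_K)\le d$, it lies between $\lambda z_\alpha\phi(z_\alpha)+\alpha$ and $\lambda z_\alpha\phi(z_\alpha)+C\alpha$, where $\lambda=2\{1-(1-d)^3\}$.
\item If $Q=2$ and no pair is tied at the first look, that is $S(t_1)=0$, then $\Pr(\max_kZ_k\ge c)\le\Pr(\chi_3\ge c)$ for every $K$ and $c\ge0$. For one outcome distribution, equality is approached as the looks become dense.
\end{enumerate}
\end{theorem}

\begin{remark}
The mechanism is visible in the information under common follow-up,
\begin{equation}\label{eq:Icom}
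I_t=3\left\{1-\frac{S(t)^2\{2+S(t)\}}{1+S(t)+S(t)^2}\right\}.
\end{equation}
It depends only on the time to first event, and is almost constant once most patients have been hospitalized. Canonical boundaries then treat further looks as repetitions of one test, while deaths keep reordering the patients.
\end{remark}

The upper bound in Theorem~\ref{thm:2} involves neither $K$ nor the range of information. It rests on three lemmas. Put $x_t=\frac12\log I_t$. A \emph{run} is a set of consecutive looks. It has \emph{length at most} $\lambda$ if there are numbers $y_k$ in an interval of length $\lambda$ such that $\operatorname{Corr}(Z_k,Z_l)\ge1-|y_k-y_l|$ for all $k,l$ in the run.

\begin{lemma}[Length of a Run]\label{lem:length}
Let accrual be log-concave. There is a nondecreasing function $\ell$ on the looks, with total increase at most $CQ^3$, such that every run from $s$ to $t$ with $x_t-x_s\le1$ has length at most
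\[
\min\{CQ,\ CQ(x_t-x_s)+\ell_t-\ell_s\}.
\]
\end{lemma}

\begin{lemma}[Crossing Probability of a Run]\label{lem:run}
Let $X$ be the continuous centered Gaussian process on $[0,2]$ with covariance $1-|y-y'|$. For $c\ge0$ and $0\le\lambda\le2$,
\begin{equation}\label{eq:slep}
\bar\Phi(c)+\lambda c\phi(c)\le\Pr\Bigl(\max_{[0,\lambda]}X\ge c\Bigr)\le2\bar\Phi(c)+\lambda c\phi(c),
\end{equation}
with equality on the right at $\lambda=2$. For any $\lambda\ge0$, the maximum of $Z_k$ over a run of length at most $\lambda$ reaches $c$ with probability at most $(2+\lambda)\bar\Phi(c)+\lambda c\phi(c)$.
\end{lemma}

\begin{lemma}[Covering a Canonical Boundary]\label{lem:cover}
There are absolute constants $M$ and $\alpha_0>0$ with the following property. For a finite boundary of nominal level at most $\alpha\le\alpha_0$, the looks can be partitioned into runs such that, with $b_j$ the smallest $c_k$ in run $j$, the values of $x$ in run $j$ span at most $2M/b_j^2\le1$, and $\sum_j\bar\Phi(b_j)\le4\alpha$.
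\end{lemma}

\begin{remark}
First passage for the triangular covariance was studied by Slepian (1961) and Shepp (1971), and the case $\lambda=2$ of Lemma~\ref{lem:run} is a consequence of Pitman's (1975) theorem. Lemma~\ref{lem:cover} uses a Vitali selection and is related to the Kolmogorov--Erd\H{o}s integral test. We give direct proofs of both.
\end{remark}

\subsection{A Correction That Can Be Fixed in the Protocol}

\begin{proposition}[Discounted Canonical Correlations]\label{prop:1}
Let accrual be log-concave, and suppose $\min\{L(t_K),\widetilde L(t_K)\}\le1-\kappa$ for some $\kappa\in[0,1]$. Then $R_{st}\ge\kappa\sqrt{I_s/I_t}$ for all looks $s<t$. A boundary that has level $\alpha$ under these discounted correlations has Type I error at most $\alpha$.
\end{proposition}

The discount requires only upper bounds on cumulative event probabilities. It needs no copula and no model for dropout.

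\section{Numerical Analysis}\label{sec:num}

Table~\ref{tab:1} evaluates the lower bounds constructed in Appendix~\ref{app:lower}. They hold for every accrual distribution. All numbers in this section come from closed formulas.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|c}
\hline\hline
&\multicolumn{3}{c|}{$Q=2$}&$Q=4$\\
Nominal level&Two looks&Mortality $\le10\%$, any $K$&Any $K$&Any $K$\\
\hline
5.0&10.0&14.1&43.9&68.5\\
2.5&5.0&8.7&27.9&48.0\\
0.5&1.0&2.5&8.4&16.1\\
\hline\hline
\end{tabular}
\caption{Lower bounds on the worst-case Type I error, in percent, rounded down.}\label{tab:1}
\end{table}

The constructions use looks at nearly equal information and strong negative dependence between tiers. Some inflation occurs without either feature. Take common follow-up and independent exponential times to death and hospitalization, with rates $\theta_1$ and $\theta_2$. Then
\[
\Pr(\mathcal F_{uv})=\tfrac12\{e^{-3\theta_1u}-e^{-3(\theta_1+\theta_2)u}\}\{1-e^{-2\theta_1(v-u)}\}.
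\]
Suppose that at the first look $10\%$ of patients have died and $50\%$ have had an event, and that the second look doubles the follow-up. The true correlation is $0.819$ and the canonical one is $0.849$, so every finite two-look boundary exceeds its nominal level.

For the boundary $(2.54,2.07,1.74)$ of Zhang and Wu (2024), with nominal level $5\%$, part 3 of Theorem~\ref{thm:1} shows that accrual alone can raise the error to about $6.5\%$. In a two-tier trial with at most $10\%$ deaths and $30\%$ first events, Proposition~\ref{prop:1} applies with $\kappa=0.72$.

\section{Concluding Remarks}\label{sec:end}

Under log-concave accrual, follow-up need not be frozen to justify standard boundaries. It is enough to defer the lower tiers to a fixed horizon. If lower time-to-event tiers are scored as the data arrive, no constant multiple of $\alpha$ bounds the error, and the worst inflation factor has order $Q\log(1/\alpha)$ until the error reaches order one. Such trials can use Proposition~\ref{prop:1} or the estimated boundaries of Mao and Kim (2026).

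There are limitations. The sample size tends to infinity before the worst case is taken. The null hypothesis is equality of distributions, which is stronger than equality of win and loss probabilities. Counts and scores are covered only by the deferred rule. Finally, for $Q\ge2$ and staggered entry we have found the order of the worst case but not its leading constant.

\appendix
\section*{Appendix}

We use two standard facts about centered Gaussian vectors.
\begin{itemize}
\item \emph{Slepian's inequality} (Slepian, 1962). With unit variances, raising correlations cannot raise $\Pr(Z_k\ge c_k\text{ for some }k)$. With two coordinates and finite $c_1,c_2$, this probability is strictly decreasing in the correlation.
\item \emph{The Borell--TIS inequality} (Adler and Taylor, 2007, Theorem 2.1.1). If all variances are at most $\sigma^2$, the maximum exceeds its mean by $a>0$ with probability at most $e^{-a^2/(2\sigma^2)}$.
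\end{itemize}
We write $g_u=\E\{h_u(1,2)\mid\text{patient }1\}$, so that $\rho(u,v)=\E(g_ug_v)$.

\section{Proof of Lemma \ref{lem:triple}}

Define the \emph{class} of a patient at $u$ as the smallest $q$ with $T_{iq}\le u$, or $Q+1$ if there is none. The rule $h_u$ ranks patients by class, a smaller class being worse, and within class $q\le Q$ by $T_{iq}$. Almost surely only event-free patients are tied, so $P=1-S^2$.

By exchangeability, $6\rho(u,v)$ is the expectation of $\sum h_u(i,j)h_v(i,k)$, summed over the six orderings $(i,j,k)$ of three patients. Call the patients $B,N,W$ from best to worst at $u$.
\begin{itemize}
\item If the order is strict, antisymmetry of $h_v$ reduces the sum to $2h_v(B,W)$.
\item If only $B$ and $N$ are tied, the sum is $h_v(B,W)+h_v(N,W)$. This is the mean of $2h_v(B,W)$ over the tie-break.
\item If all three are tied, the sum is zero.
\end{itemize}
The first two cases have total probability $1-S(u)^3$, and in them $h_v(B,W)=\pm1$. This gives the formula for $V$ and \eqref{eq:triple}.

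On $\mathcal F_{uv}$, let $q$ be the tier at which $B$ loses to $W$ at $v$. Neither has an event in a tier before $q$ by $v$, and $T_{Bq}<T_{Wq}$. Since $B$ was winning at $u$, we have $u<T_{Bq}\le v$. So $W$, and hence all three patients, have class greater than $q$ at $u$. Since $W$ has had an event by $u$, $q<Q$. Thus $\mathcal F_{uv}\subset\bigcup_{q<Q}\mathcal F_q$, where $\mathcal F_q$ is the event that all three have class greater than $q$ at $u$, not all are event-free at $u$, and $B$ has class at most $q$ at $v$.

Fix $q$ with $a=S_q(u)>0$. Put $\sigma=S(u)/a$ and $\delta=1-S_q(v)/a$, and condition on all three classes exceeding $q$ at $u$. Given the history of patient 1, let $\pi$ be the probability that this patient is $B$ and not all three are event-free. For an event-free patient,
\[
\pi=(1-\sigma)^2+\tfrac12\cdot2\sigma(1-\sigma)=1-\sigma .
\]
Otherwise $\pi=w^2\le1-\sigma$, where $w$ is the probability of beating another patient; these values of $w$ have unit density on $[0,1-\sigma]$. Now $\Pr(\mathcal F_q)/a^3$ is the integral of $3\pi$ over an event of probability $\delta$. Choosing that event where $\pi$ is largest gives
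\[
\frac{\Pr(\mathcal F_q)}{a^3}\le
\begin{cases}3(1-\sigma)\delta,&\text{for all }\delta,\\ 1-\sigma^3-(1-\delta)^3,&\text{if }\delta\ge\sigma.\end{cases}
\]
The second bound is at most $(1-\sigma^3)\{1-(1-\delta)^3\}$. For $\delta\le\sigma$ so is the first: it is linear in $\delta$, this product is concave, and the inequality holds at $\delta=0$ and $\delta=\sigma$. Since $\sigma\ge S(u)$, we obtain
\[
\Pr(\mathcal F_q)\le3V(u)\{S_q(u)^3-S_q(v)^3\},\qquad \Pr(\mathcal F_q)\le3F(u)\{1-S_q(v)\}.
\]
Sum over $q<Q$ and use $V=F(1+S+S^2)/3$ to get \eqref{eq:lower}. \hfill$\square$

\section{Proof of Theorem \ref{thm:1}}

In this section $S$ is the survival function of $T_{i1}$. For $\tau=\infty$ no result is reversed, so Lemma~\ref{lem:triple} gives $\rho(u,v)=V(u\wedge v)$ and $dV=(S/2)\,dP$.

Suppose $\tau<\infty$ and $S(\tau)>0$. Let $\E_\tau$ denote expectation over patients with $T_{i1}>\tau$, and put $\bar\psi(x)=\E_\tau\psi(x,\mathcal X_2)$. For $u\ge\tau$, the second term of \eqref{eq:deferred} adds $S(\tau)\bar\psi(\mathcal X_1)\ind\{T_{11}>\tau\}$ to $g_u$. At every horizon the contribution of the first term is constant on $\{T_{11}>\tau\}$, and $\E_\tau\bar\psi=0$. The two contributions are therefore uncorrelated, and again $\rho(u,v)=V(u\wedge v)$.

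At $\tau$ the function $V$ jumps by $S(\tau)^3\E_\tau\bar\psi^2$ and $P$ jumps by $S(\tau)^2\E_\tau\psi^2$. Both are constant afterwards. Moreover,
\[
0\le\E_\tau\{\psi(\mathcal X_1,\mathcal X_2)-\bar\psi(\mathcal X_1)+\bar\psi(\mathcal X_2)\}^2=\E_\tau\psi^2-2\E_\tau\bar\psi^2,
\]
so the ratio of the jumps is at most $S(\tau)/2$. In all cases, then, $dV=\omega\,dP$ with $\omega\ge0$ nonincreasing. By \eqref{eq:Sigma},
\begin{equation}\label{eq:gehan}
\Sigma_{st}=\int G_s^2G_t\,\omega\,dP,\qquad s\le t .
\end{equation}
For $\tau=\infty$ this is the covariance found by Slud and Wei (1982).

Log-concavity of $A$ is equivalent to $A(x-\delta)/A(x)$ being nondecreasing on $\{A>0\}$ for every $\delta>0$. Indeed, this property gives midpoint concavity of $\log A$, which implies concavity because $A$ is monotone and right-continuous. The converse is immediate.

\subsection{Proof of (1)}
By log-concavity, $f=G_s/G_t$ is nonincreasing on $\{G_t>0\}$. So is $G_t\omega$. Two nonincreasing functions have nonnegative covariance under the probability measure $d\mu=G_t^2\,dP/p_t$. Hence
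\begin{equation}\label{eq:cheb}
\frac{\Sigma_{st}}{p_t}=\int f^2G_t\omega\,d\mu\ge\int f^2d\mu\int G_t\omega\,d\mu=\frac{p_s}{p_t}\cdot\frac{\Sigma_{tt}}{p_t}.
\end{equation}
By \eqref{eq:ratio}, $1\ge R_{st}\ge\sqrt{I_s/I_t}$, and Slepian's inequality finishes the proof. For later use, the same argument with $f^3$, followed by Jensen's inequality, gives
\begin{equation}\label{eq:jensen}
\Sigma_{ss}/\Sigma_{tt}\ge\int f^3d\mu\ge(p_s/p_t)^{3/2}.
\end{equation}

\subsection{Proof of (2)}
There are $\delta>0$ and $e_2<e_1$ such that $a_i=A(e_i-\delta)$ and $b_i=A(e_i)>0$ satisfy $a_1/b_1<a_2/b_2$. After a small shift to the right, all four arguments are continuity points of $A$. Since $a_1\ge a_2>0$, we have $b_1>b_2$. Also $a_1<b_1$.

Take $t>e_1$, $s=t-\delta$ and no dropout. For $i=1,2$, give the event time mass $\varepsilon w_i$, spread uniformly on $(t-e_i,t-e_i+\varepsilon)$. Put the remaining mass at infinity. As $\varepsilon\to0$,
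\[
\frac{\Sigma_{st}p_t}{\Sigma_{tt}p_s}\to\frac{(\sum a_i^2b_iw_i)(\sum b_i^2w_i)}{(\sum b_i^3w_i)(\sum a_i^2w_i)},\qquad
\frac{I_s}{I_t}\to\frac{(\sum a_i^2w_i)^2\sum b_i^3w_i}{(\sum b_i^2w_i)^2\sum a_i^3w_i}.
\]
In the first limit, numerator minus denominator equals $w_1w_2(b_1-b_2)(a_1^2b_2^2-a_2^2b_1^2)<0$. The second limit is close to $a_1/b_1<1$ when $w_1=1$ and $w_2>0$ is small. For small $\varepsilon$ we thus have $R_{st}<\sqrt{I_s/I_t}<1$, and the strict form of Slepian's inequality applies. A single look always attains $\alpha$, which completes the equivalence.

\subsection{Proof of (3)}
Correlations are nonnegative by \eqref{eq:gehan}, so Slepian's inequality gives the upper bound.

For sharpness put $w_k=\nu^{3^k}$ and let $\nu\to\infty$. Cohort $k$ has size proportional to $w_k$ and enters at time $2Kk$. Look $k$ takes place $K-k+1$ time units later, and there is no dropout. For $j=1,\dots,K$, the event time has mass $\iota_j/w_j$ spread uniformly on $(K-j,K-j+1)$. Otherwise it is infinite, so $S\to1$.

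On the $j$th interval, $G_{t_k}$ is proportional to $w_1+\dots+w_k$ if $j\ge k$, and to $w_1+\dots+w_{k-1}$ if $j<k$. The common normalizing constant cancels from correlations and information fractions. Omitting it and using $w_k=w_{k-1}^3$, we find
\[
p_{t_k}\sim2\iota_kw_k,\qquad\Sigma_{t_kt_k}\sim\iota_kw_k^2,\qquad\Sigma_{t_lt_k}=O(w_lw_{k-1})\quad(l<k).
\]
Hence $I_{t_k}/I_{t_K}\to\iota_k$ and all correlations tend to zero.

Finally, take $c_k=z_\alpha+1$ for all $k$. For any $K$ the nominal level is below $\alpha$ when the fractions are close enough to one, while the error approaches $1-\Phi(z_\alpha+1)^K$. Let $K\to\infty$. \hfill$\square$

\section{Proof of Proposition \ref{prop:1}}

Let $h^0$, $H^0$ and $\Sigma^0$ refer to the one-tier comparison of the first event times $T_i^*$. It has the same $P$, $V$ and $p_t$ as the full hierarchy. Put
\[
W_t=\Sigma^0_{tt}=\int G_t^3\,dV=\E V(M_t),\qquad M_t=Y_1(t)\wedge Y_2(t)\wedge Y_3(t).
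\]
Both $L$ and $\widetilde L$ are nondecreasing, and no follow-up exceeds $t_K$. Lemma~\ref{lem:triple} and \eqref{eq:Sigma} therefore give $\Sigma_{st}\ge\kappa\Sigma^0_{st}$ and $\Sigma_{tt}\le W_t$. By \eqref{eq:cheb}, $\Sigma^0_{st}\ge(p_s/p_t)W_t$. Now \eqref{eq:ratio} gives $R_{st}\ge\kappa\sqrt{I_s/I_t}$. The discounted matrix is a convex combination of the canonical matrix and the identity, so it is a correlation matrix and Slepian's inequality applies. \hfill$\square$

\section{Proof of Lemma \ref{lem:length}}

We keep the notation above, consider times $t\ge t_1$, and put $r_t=\Sigma_{tt}/W_t$.

\medskip\noindent\textit{Step 1: $1/3\le r_t\le1$.}
The upper bound follows from \eqref{eq:triple}. For the lower bound, order $Y_1(t),Y_2(t),Y_3(t)$ as $Y_{(1)}\le Y_{(2)}\le Y_{(3)}$, breaking ties by independent uniform labels. Patient 1 comes first with probability $1/3$, independently of the ordered values. So
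\[
\Sigma_{tt}=\tfrac13W_t+\tfrac23\E\rho(Y_{(1)},Y_{(2)}).
\]
Given the last value and its label, the other two are, in random order, independent draws from one distribution $\mu$. Since $\iint\rho\,d\mu\,d\mu=\E(\int g_u\,d\mu(u))^2\ge0$, the second term is nonnegative.

Inequality \eqref{eq:jensen} for $h^0$ says $(p_t/p_s)^2\ge(W_t/W_s)^{4/3}$. Since $p_t^2/W_t=I_tr_t$, it follows that
\begin{equation}\label{eq:W}
0\le\log(W_t/W_s)\le3\log\frac{I_tr_t}{I_sr_s}\le6(x_t-x_s)+9|r_t-r_s|,\qquad s<t .
\end{equation}

\medskip\noindent\textit{Step 2: increments.}
Each change of $u\mapsto h_u(1,2)$ after the first moves the deciding tier to a higher priority, and requires both patients to have had an event. The expected number of changes up to $u$ is thus $P(u)+J(u)$, where $J$ is nondecreasing and $J\le(Q-1)F^2$. Since $P-2V=F^2-\frac23F^3$ is nondecreasing, we can write
\[
P+J=2V+\Gamma,\qquad\Gamma\text{ nondecreasing},\qquad0\le\Gamma\le QF^2 .
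\]
Put $\beta_t=W_t^{-1}\int G_t^3\,d\Gamma=\E\Gamma(M_t)/\E V(M_t)$. Since $V\ge F/3$, we have $\beta_t\le3Q$.

For $s<t$,
\[
\Sigma_{ss}+\Sigma_{tt}-2\Sigma_{st}=\E\{(H_t-H_s)(1,2)\,(H_t-H_s)(1,3)\}.
\]
The product is at most 4. It is nonzero only if each of the two pairs has a change at a horizon that exceeds its shared follow-up at $s$ but not at $t$. The smaller of these two horizons lies in $(M_s,M_t]$. Counting the changes of both pairs in that interval, and using the independence of outcomes and follow-up, we get
\begin{equation}\label{eq:incr}
\Sigma_{ss}+\Sigma_{tt}-2\Sigma_{st}\le8\int(G_t^3-G_s^3)\,d(P+J)=\Lambda_t-\Lambda_s,\qquad\Lambda_t:=W_t(16+8\beta_t).
\end{equation}

\medskip\noindent\textit{Step 3: variation of the weights.}
Fix $u$ with $V(u)>0$ and put $\gamma_t(u)=G_t(u)/W_t^{1/3}$. When $G_t(u)>0$ we have $\gamma_t(u)^{-3}=a_t+a_t'$, where
\[
a_t=\int_{(0,u]}\Bigl\{\frac{G_t(v)}{G_t(u)}\Bigr\}^3dV(v)\ge V(u),\qquad a_t'=\int_{(u,\infty)}\Bigl\{\frac{G_t(v)}{G_t(u)}\Bigr\}^3dV(v).
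\]
Because $G_s/G_t$ is nonincreasing for $s<t$, $a_t$ is nonincreasing in $t$ and $a_t'$ is nondecreasing. By convexity of $a\mapsto a^{-1/3}$,
\[
\gamma_t(u)-\gamma_s(u)\le(a_t+a_s')^{-1/3}-(a_s+a_s')^{-1/3}\le a_t^{-1/3}-a_s^{-1/3}.
\]
The outer inequality also holds when $G_s(u)=0$, with $a_s=\infty$. Thus $t\mapsto\gamma_t(u)$ takes values in $[0,V(u)^{-1/3}]$ and has upward variation at most $V(u)^{-1/3}$. Its total variation, written $\mathrm{TV}$, is at most $3V(u)^{-1/3}$. By the product rule and $V\ge F/3$,
\begin{equation}\label{eq:TV}
\mathrm{TV}\{\gamma(u)\gamma(v)^2\}\le27F(u)^{-1/3}F(v)^{-2/3}.
\end{equation}

\medskip\noindent\textit{Step 4: $\mathrm{TV}(\beta)\le CQ$ and $\mathrm{TV}(r)\le CQ^2$.}
We have $\beta_t=\int\gamma_t^3\,d\Gamma$. The measure $d\Gamma$ gives the set $\{F\le y\}$ mass at most $Qy^2$, and $1/F=1+\int_F^1y^{-2}dy$. Hence \eqref{eq:TV} gives $\mathrm{TV}(\beta)\le27\int d\Gamma/F\le54Q$.

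By the symmetry between patients 2 and 3,
\[
\Sigma_{tt}-W_t=\E\{(H_t-H_t^0)(1,2)\,(H_t+H_t^0)(1,3)\}.
\]
Write each factor as a sum of jumps over horizons and integrate out the follow-up times. This gives
\[
r_t-1=\E\iint\gamma_t(u\wedge v)\,\gamma_t(u\vee v)^2\;d(h_u-h_u^0)(1,2)\;d(h_v+h_v^0)(1,3).
\]
Each integrator has total variation at most $2Q$. The first jumps only at finite $u\ge T_1^*\vee T_2^*$, and the second only at $v\ge T_1^*\wedge T_3^*$. Represent $T_i^*$ as the quantile of a uniform variable $U_i$, so that $F(T_i^*)=U_i$ when $T_i^*<\infty$. By \eqref{eq:TV},
\[
\mathrm{TV}(r)\le108\,Q^2\,\E\{(U_1\wedge U_2\wedge U_3)^{-1/3}(U_1\vee U_2)^{-2/3}\}.
\]
Both factors in the expectation are square-integrable, so it is a finite absolute constant.

\medskip\noindent\textit{Step 5: conclusion.}
Consider a run from $s$ to $t$ with $x_t-x_s\le1$. By Step 1 and \eqref{eq:W}, $W_t/W_s\le e^{12}$. For looks $s'<t'$ in the run, both variances are at least $W_s/3$, so \eqref{eq:incr} gives
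\[
1-R_{s't'}\le\frac{\Sigma_{s's'}+\Sigma_{t't'}-2\Sigma_{s't'}}{2\sqrt{\Sigma_{s's'}\Sigma_{t't'}}}\le\frac{3(\Lambda_{t'}-\Lambda_{s'})}{2W_s}.
\]
The run therefore has length at most
\[
\frac{3(\Lambda_t-\Lambda_s)}{2W_s}=\frac32\Bigl(\frac{W_t}{W_s}-1\Bigr)(16+8\beta_t)+12(\beta_t-\beta_s).
\]
This is at most $CQ$. By \eqref{eq:W} it is also at most $C\{Q(x_t-x_s)+Q|r_t-r_s|+|\beta_t-\beta_s|\}$. Take $\ell_t=C\{Q\,\mathrm{TV}_{[t_1,t]}(r)+\mathrm{TV}_{[t_1,t]}(\beta)\}$ and apply Step 4. \hfill$\square$

\section{Proof of Lemmas \ref{lem:run} and \ref{lem:cover}}

Throughout this section $B$ is a standard Brownian motion.

\subsection{Proof of Lemma \ref{lem:run}}
We may take $X(y)=B(1)-2B(y/2)$. Given $X(0)=w$, this is a Brownian bridge from $w$ to $-w$ on $[0,2]$ with variance rate 2. It reaches $[c,\infty)$ with certainty if $|w|\ge c$. Otherwise it does so with probability $\exp\{-(c-w)(c+w)/2\}=\phi(c)/\phi(w)$. Integrating over $w$ gives $2\bar\Phi(c)+2c\phi(c)$, which is the case $\lambda=2$.

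Let $f_y(\cdot\mid w)$ be the density of $X(y)$ given $X(0)=w$. For $w<c$, the first passage time of the bridge to $c$ has density $\{(c-w)/y\}f_y(c\mid w)$ at $y\in(0,2)$. This is the usual formula for Brownian motion, and conditioning on the endpoint multiplies both sides by the same factor. The unconditional first passage density is therefore
\[
\frac{\phi(c)}{y}\,\E\bigl[\{c-X(0)\}_+\mid X(y)=c\bigr]\ge\frac{\phi(c)}{y}\{c-(1-y)c\}=c\phi(c).
\]
Integrating over $(0,\lambda)$ gives the left side of \eqref{eq:slep}. Integrating over $(\lambda,2)$ and subtracting from the case $\lambda=2$ gives the right side.

For the last claim, cut the interval containing the $y_k$ into at most $1+\lambda/2$ pieces of length at most 2. Apply Slepian's inequality and \eqref{eq:slep} to each piece. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:cover}}
Write $x_k=x_{t_k}$. The canonical statistics are $\xi(x_k)$, where $\xi$ is the stationary Gaussian Markov process with covariance $e^{-|x-x'|}$. Every $c_k$ is at least $z_\alpha$. We first choose $M\ge3$ large, and then $\alpha_0$ small, which makes all $c_k$ large.

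Among the unassigned looks, select as a \emph{center} a look $j$ with the smallest $c_j$. Assign to it every unassigned look $k$ with $|x_k-x_j|\le M/c_j^2$, and repeat. The interval of an earlier center is at least as long as that of $j$ and does not contain $x_j$. It can therefore remove only an end portion of the interval of $j$. So each group is a run, with $b_j=c_j$ and the required span.

For a center $j$ with $c=c_j$, let
\[
\mathcal B_j=\{c\le\xi(x_j)\le c+1/c\}\cap\{\xi(x_i)<c_i\text{ for all centers }i\text{ selected after }j\}.
\]
These events are disjoint and each implies rejection, so $\sum_j\Pr(\mathcal B_j)\le\alpha$. The first event in $\mathcal B_j$ has probability at least $(1-e^{-1})\bar\Phi(c)$. It suffices to show that the second has probability at least $1/2$ given $\xi(x_j)=w\in[c,c+1/c]$.

Consider later-selected centers to the right of $x_j$. They have $c_i\ge c$ and lie at distances $d>M/c^2$. Conditionally,
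\[
\xi(x_j+d)=\frac{w+B(\theta)}{\sqrt{1+\theta}},\qquad\theta=e^{2d}-1\ge2M/c^2 .
\]
Since $\sqrt{1+\theta}-1\ge0.4\min(\theta,\sqrt\theta)$, a crossing requires
\[
B(\theta)\ge c(\sqrt{1+\theta}-1)-1/c\ge(c/5)\min(\theta,\sqrt\theta).
\]
By the reflection principle, this happens somewhere in $[\theta',2\theta']$ with probability at most $\exp\{-c^2\min(\theta',1)/100\}$. Summing over dyadic intervals, a crossing with $\theta\le c^4$ has probability at most
\[
\sum_{k\ge0}e^{-2^kM/50}+C(\log c)\,e^{-c^2/100}\le1/16 .
\]
At $\theta=c^4$ the conditional distribution of $\xi$ is normal, with mean in $[0,2/c]$ and variance $c^4/(1+c^4)$. For large $c$ it is within $1/16$ of the standard normal in total variation. By the Markov property, a crossing beyond that point has conditional probability at most $\alpha+1/16$.

The process is reversible, so the same bounds hold to the left. The total is at most $2(1/8+\alpha)\le1/2$. Hence $\sum_j\bar\Phi(b_j)\le2\alpha/(1-e^{-1})\le4\alpha$. \hfill$\square$

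\section{Proof of Theorems \ref{thm:2} and \ref{thm:3}}

Write $z=z_\alpha$. As $\alpha\to0$, $z\phi(z)\sim z^2\alpha\sim2\alpha\log(1/\alpha)$.

\subsection{Upper Bounds}
Discard looks with $c_k=\infty$. By enlarging $C$ we may assume $\alpha\le\alpha_0$ and $z\ge1$. Take the runs of Lemma~\ref{lem:cover}, and let run $j$ have length at most $\lambda_j$. By Lemma~\ref{lem:run}, the Type I error is at most
\begin{equation}\label{eq:master}
8\alpha+\sum_j\lambda_j\{\bar\Phi(b_j)+b_j\phi(b_j)\}.
\end{equation}
By Mills' inequality, $\bar\Phi(b)+b\phi(b)\le3b^2\bar\Phi(b)$ for $b\ge1$.

\medskip\noindent\textit{Log-concave accrual.}
We may assume $Q\le1/\alpha$, since otherwise the bound is trivial. For runs with $b_j^2\le16\log(1/\alpha)$, use $\lambda_j\le CQ$ from Lemma~\ref{lem:length}. They contribute at most $CQ\alpha\log(1/\alpha)$ to \eqref{eq:master}.

For the other runs use $\lambda_j\le CQ/b_j^2+\Delta_j$, where $\Delta_j$ is the increase of $\ell$ over run $j$. Here $b_j^2\bar\Phi(b_j)\le Ce^{-b_j^2/4}\le C\alpha^4$, and $\sum_j\Delta_j\le CQ^3$ because the runs are disjoint. These runs contribute at most $CQ\alpha+CQ^3\alpha^4\le CQ\alpha$. This proves the upper bound in Theorem~\ref{thm:2}.

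\medskip\noindent\textit{Common follow-up.}
Here $I=P^2/V$, and $P/V=3(1+S)/(1+S+S^2)$ is nondecreasing in time. Hence $V(s)/V(t)\ge I_s/I_t$ for $s<t$. By \eqref{eq:lower},
\begin{equation}\label{eq:com}
R_{st}\ge\sqrt{V(s)/V(t)}-\{L(t)-L(s)\}\ge1-(x_t-x_s)-\{L(t)-L(s)\}.
\end{equation}
So $\lambda_j$ can be taken as $2M/b_j^2$ plus the increase of $L$ over run $j$. Since $b_j\ge z$ and $b\phi(b)$ decreases for $b\ge1$, \eqref{eq:master} is at most
\[
C\alpha+L(t_K)\{\alpha+z\phi(z)\}.
\]
We always have $L(t_K)\le2(Q-1)$, and $L(t_K)\le\lambda$ under the restriction in part 2 of Theorem~\ref{thm:3}. This proves the upper bounds in parts 1 and 2.

In part 3, $x_t$ is constant over the looks and $L$ takes values in $[0,2]$. The inequality there follows from \eqref{eq:com}, Slepian's inequality and the case $\lambda=2$ of Lemma~\ref{lem:run}.

\subsection{Lower Bounds}\label{app:lower}

\noindent\textit{A reduction.}
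Consider a common follow-up model with $S(1)=0$ and any looks $1\le t_1<\dots<t_K$. We claim that, for every $A$,
\begin{equation}\label{eq:reduce}
\min\{\Err_A(Q,\alpha),\Ecom(Q,\alpha)\}\ge\Pr\bigl(\max_kZ_k\ge z\bigr).
\end{equation}
With probability $\eta$, replace a patient's history by a single tier-$Q$ event that is uniform on $(0,t_K+1)$. By \eqref{eq:Icom}, information now increases strictly over the looks. As $\eta\to0$ it tends to 3 at every look, and the correlations tend to their original values. Fix $\delta>0$ and take $c_k=z+\delta$. The nominal level tends to $\bar\Phi(z+\delta)<\alpha$, and the error tends to $\Pr(\max_kZ_k\ge z+\delta)$.

For general $A$, keep $\eta$ fixed and multiply all event times and look times by $\nu$. This is equivalent to dividing the entry times by $\nu$. The functions $\rho$ and $P$ are continuous, so by \eqref{eq:Sigma} the information and correlations converge to their common follow-up values as $\nu\to\infty$. The strict inequalities persist. Letting $\nu\to\infty$, then $\eta\to0$, then $\delta\to0$ proves \eqref{eq:reduce}. Neither modification raises the probability of a tier-1 event by the last look.

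\medskip\noindent\textit{The construction.}
Fix $\varepsilon_1,\dots,\varepsilon_{Q-1}\in[0,1]$. For each patient let $U_0,U_1',\dots,U_{Q-1}'$ be independent and uniform on $(0,1)$. Using independent coins, put
\[
U_l=\begin{cases}\varepsilon_lU_l',&\text{with probability }\varepsilon_l,\\ \varepsilon_l+(1-\varepsilon_l)(1-U_{l-1}),&\text{otherwise.}\end{cases}
\]
Each $U_l$ is uniform. The event of tier $Q-l$ occurs at time $l+U_l$, for $l=0,\dots,Q-1$. Thus $S(1)=0$, and at time $l\ge1$ patients are ranked by $U_{l-1}$.

Call $[l+\varepsilon_l,l+1]$ the $l$th \emph{sweep}. During it, the patients still free of the tier-$(Q-l)$ event have that event in order from best to worst. Let $u<v$ lie in this sweep. If one of three patients has had the event by $u$, the worst of them stays worst. If none has, the best is the first to have it, and from then on loses to the worst. So $\mathcal F_{uv}$ occurs exactly when none has had the event by $u$ and at least one has had it by $v$. By \eqref{eq:triple},
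\[
R_{uv}=1-2\{(l+1-u)^3-(l+1-v)^3\}.
\]
After a change of time, the statistics in the sweep are therefore the process $X$ of Lemma~\ref{lem:run} on an interval of length $2(1-\varepsilon_l)^3$. In what follows we let the looks become dense in the sweeps.

\medskip\noindent\textit{Two tiers.}
Take $Q=2$ and $\varepsilon_1=0$, so that hospitalization occurs at $U_0$ and death at $2-U_0$. The maximum over the sweep has the law of $\chi_3$. This proves sharpness in part 3 of Theorem~\ref{thm:3} and, with \eqref{eq:reduce}, the first lower bound in part 2. Stopping the looks at time $1+d$ and using the left side of \eqref{eq:slep} gives the second. The two looks $t=1,2$ have correlation $-1$, which gives the value $2\alpha$ in Table~\ref{tab:1}.

\medskip\noindent\textit{Independent sweeps.}
Take $\varepsilon_l=0$ for odd $l$ and $\varepsilon_l=1$ for even $l$. In an odd sweep $l$, $g_u$ is a function of $U_{l-1}$ alone, and $U_0,U_2,U_4,\dots$ are independent. The $\lfloor Q/2\rfloor$ odd sweeps thus have uncorrelated, hence independent, Gaussian limits. With \eqref{eq:reduce} this proves part 1 of Theorem~\ref{thm:2}. The lower bound in part 2 follows from
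\[
1-(1-\pi)^k\ge(1-e^{-1})\min(1,k\pi),\qquad\pi=2\alpha+2z\phi(z)\ge C^{-1}\alpha\log(1/\alpha).
\]

\medskip\noindent\textit{The leading constant.}
Fix $Q$ and take all $\varepsilon_l=\varepsilon\in(0,1)$. Let $u$ and $v$ lie in different sweeps, with $v$ in the later sweep $l$. With probability $\varepsilon^2/2$, the best and worst patients at $u$ both take the first option in the definition of $U_l$, and the best has the smaller $U_l'$. Then $\mathcal F_{uv}$ occurs, so $R_{uv}\le1-\varepsilon^2$.

The sum of two statistics from different sweeps thus has variance at most $4-2\varepsilon^2$. For two given sweeps, the expected maximum of these sums is at most $2\E\chi_3\le4$. By the Borell--TIS inequality, for $z>2$ both sweeps reach $z$ with probability at most
\[
\exp\{-(2z-4)^2/(8-4\varepsilon^2)\}=o\{\phi(z)\},
\]
uniformly in the looks. Bonferroni's inequality, \eqref{eq:slep} and \eqref{eq:reduce} now give
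\[
\Ecom(Q,\alpha)\ge2(Q-1)(1-\varepsilon)^3z\phi(z)-o\{\phi(z)\}.
\]
Letting $\alpha\to0$ and then $\varepsilon\to0$ completes part 1 of Theorem~\ref{thm:3}. \hfill$\square$

\end{document}
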